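# The size of the purifying register matters in quantum property testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherent access to a density operator $\rho$ on $\mathbb C^n$ usually means access to a unitary that prepares a purification of $\rho$, and to its inverse. We show that the power of this access depends polynomially on the dimension $d$ of the purifying register. Suppose that the nonzero eigenvalues of $\rho$ are at least $\lambda$. Deciding from one copy of a state whether it lies in the support or in the kernel of $\rho$ takes $\Theta(\min\{1/\lambda,\sqrt{d/\lambda}\})$ queries whenever $\min\{d,1/\lambda\}\le n^{3/2}$. In this range, the two encodings of $\rho$ used by Gilyén and Li are therefore jointly optimal for the task. For $\lambda=n^{-3/2}$ the complexity rises from $\Theta(n^{5/4})$ at $d=n$ to $\Theta(n^{3/2})$ at $d\ge n^{3/2}$, although the same question about $\rho^T$ takes $O(n^{5/4})$ queries for every $d$. We also give a promise problem about the density operator alone that takes $O(n^{5/4})$ queries when $d=O(n)$ and $\Omega(n^{4/3})$ when $d\ge n^{3/2}$. The lower bounds allow controlled queries to the oracle and its inverse, but not queries to its complex conjugate or transpose.

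## 1 Introduction

Testing properties of an unknown mixed state is a basic task in quantum learning theory. Gilyén and Li (2019) studied it in the *purified query model*, where the tester can run a process preparing a purification of the state both forwards and backwards. The model has since become standard for estimating entropies and distances.

A state has many purifications, and they can differ greatly in size. A purifying register of dimension $n$ always suffices, but an actual preparation may leave behind a much larger environment. For a tester that receives copies, the difference is irrelevant: copies of an arbitrary purification are worth no more than copies of the state (Chen et al., 2024).

For queries the situation is less clear. Gilyén and Li obtain their von Neumann entropy estimator by encoding a square root of $\rho/n$ in a unitary (their Eq. (2)), which makes small eigenvalues easier to reach. They raise the possibility of improving the factor $1/\sqrt n$ and consider it unlikely. Their construction uses a maximally entangled state on the purifying register, which they take to have dimension $n$. For a register of dimension $d$, the factor becomes $1/\sqrt d$. This leads to the question:

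> *Is the dependence on the purifying register an artifact of one construction, or does a larger register make an oracle weaker?*

### 1.1 Problem statements

**Input model.** We use the model of Gilyén and Li and keep track of both dimensions.

**Definition 1 (Purified query access).** A *$d$-dimensional purified oracle* for a density operator $\rho$ on $\mathbb C^n$ is a unitary $U$ on $\mathbb C^n\otimes\mathbb C^d$ such that
$$U|0,0\rangle=|\psi\rangle=\sum_{b,a}M_{ba}|b,a\rangle,\qquad MM^\dagger=\rho .$$
A query is a use of $U$ or $U^\dagger$, possibly controlled. An algorithm knows $n$ and $d$, and must succeed with probability at least $2/3$ for every such $U$.

**Testing problems.** The first problem asks for the simplest function of $\rho$ that depends on its small eigenvalues: the projector $\Pi_\rho$ onto its support.

**Definition 2 (Support testing).** We are given an oracle for $\rho$, whose nonzero eigenvalues are at least $\lambda$, and one copy of a pure state $v\in\mathbb C^n$. The task is to accept if $v\in\operatorname{supp}\rho$ and reject if $v\in\ker\rho$. Its query complexity is denoted $\mathsf Q(n,d,\lambda)$.

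In the second problem the oracle is the only input.

**Definition 3 (Support inclusion).** We are given an oracle for a block-diagonal density operator $\omega=\rho\oplus\sigma$ on $\mathbb C^n\oplus\mathbb C^n$. The nonzero eigenvalues of $\rho$ are at least $n^{-3/2}$, and $\sigma$ has rank one and trace at least $n^{-5/2}$. The task is to accept if $\operatorname{supp}\sigma\subseteq\operatorname{supp}\rho$ and reject if $\operatorname{Tr}(\Pi_\rho\sigma)\le\frac12\operatorname{Tr}\sigma$.

### 1.2 Contributions

- Support testing costs $\Omega\big(\sqrt{\min\{d,1/\lambda,n^{3/2}\}/\lambda}\big)$ queries. This is tight up to a constant whenever $\min\{d,1/\lambda\}\le n^{3/2}$ (Theorem 7).
- An encoding of a square root of $\rho/\nu$ with $q$ queries must have $q\sqrt\nu=\Omega\big(\sqrt{\min\{d,n^{3/2}\}}\big)$. So the factor $1/\sqrt d$ is optimal for all $d\le n^{3/2}$, and it cannot be replaced by $1/\sqrt n$ for large registers (Corollary 8).
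- Support testing costs $\widetilde O(n/\sqrt\lambda)$ queries for every $d$. Hence the cap $n^{3/2}$ in our lower bound cannot be raised beyond $n^2$, up to logarithms (Theorem 9).
- Support inclusion costs $O(n^{5/4})$ queries if $d=O(n)$, and $\Omega(n^{4/3})$ if $d\ge n^{3/2}$ (Theorem 10).

| Problem | $d=2n$ | $d\ge n^{3/2}$ |
|---|---|---|
| Support testing for $\rho$ | $\boldsymbol{\Theta(n^{5/4})}$ | $\boldsymbol{\Theta(n^{3/2})}$ |
| Support testing for $\rho^T$, with an oracle for $\rho$ | $O(n^{5/4})$ | $O(n^{5/4})$ |
| Support inclusion | $O(n^{5/4})$ | $\boldsymbol{\Omega(n^{4/3})}$ |

*Table 1: Query complexities at $\lambda=n^{-3/2}$. Bold entries contain a lower bound proved here.*

The second row explains why conjugate queries must be excluded. The conjugate $\overline U$ is an oracle for $\rho^T$, and with it support testing for $\rho$ takes $O(\sqrt{n/\lambda})$ queries for every $d$. Our lower bounds thus concern black-box access, since a gate-by-gate description of $U$ would also provide $\overline U$.

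### 1.3 Techniques

**Heavy and light directions.** Our hard purification is, up to scaling, the matrix $GX^T+tFY^T$, where $G,F,X,Y$ are independent Gaussian matrices and $t$ is small. The algorithm must tell a column of $F$ from a random vector. Gaussian integration by parts turns its advantage into a sum of derivatives of its output with respect to $\overline F$.

**Cancelling the leading term.** Bounding the contribution of each query to these derivatives gives only $\Omega(\sqrt{n/\lambda})$. We show that the largest contribution does not accumulate. We write the Gaussian variables as sums of creation and annihilation operators, and construct a small operator $Z$ whose commutator with a query cancels that contribution exactly. The heavy part $GX^T$ makes this possible: $Z$ uses a right inverse of the matrix of annihilation operators of $X$.

**Keeping the inverse bounded.** This right inverse is controlled by a Young diagram that records how the algorithm's state depends on $X$. The algorithm makes many more than $n$ queries, so counting boxes is insufficient. Using the sum of squared contents as a potential, we show that a row or column of length comparable to $n$ takes $\Omega(n^{3/2})$ queries to build.

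### 1.4 Related works on purified access

**Algorithms.** The block-encoding of $\rho$ is due to Low and Chuang (2019), and singular value transformation is due to Gilyén et al. (2018). Together with the encoding of Gilyén and Li, they give the upper bounds in Theorem 7. Huang et al. (2026) estimate von Neumann entropy with $\widetilde O(\operatorname{rank}\rho/\epsilon)$ queries for arbitrary purifications. Ahammad (2026) uses the encoding with the factor $1/\sqrt d$ to estimate divergences, with lower bounds that match when the purifying register is small. Our Theorem 9 builds on the method of Miyazaki et al. (2019) for conjugating an unknown unitary.

**Lower bounds.** Many known bounds come from sample-to-query lifting (Wang and Zhang, 2023; Tang et al., 2025; Chen et al., 2025). They include the $\widetilde\Omega(n)$ bound of Wang (2026) for von Neumann entropy, which rules out a polynomial improvement of the factor $1/\sqrt n$. The simulation of Tang et al. already works for registers of dimension $O(n)$. It therefore cannot give more than $O(\sqrt{n/\lambda})$ for support testing, and Theorem 7 exceeds this by a factor of up to $n^{1/4}$.

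Tang et al. also show that conjugate queries can help. Goldin (2026) proves lower bounds that grow with the purifying dimension for algorithms without inverse queries. We know of no earlier separation between small and large purifying registers for density operators when inverses are available.

**Methods.** Tracking an algorithm's dependence on a random oracle is the idea of compressed oracles (Zhandry, 2019). Bostanci et al. (2025) use a bosonic version for a different oracle. The correction $Z$ is in the spirit of normal forms for evolution equations (Shatah, 1985), and our exponential weights follow Combes and Thomas (1973).

### 1.5 Organization of the paper

Section 2 collects the encodings and the facts about Gaussian matrices that we need. Section 3 states the main estimate and applies it to support testing. Section 4 treats support inclusion, and Section 5 lists open questions. Appendices A, B and C prove the main estimate.

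## 2 Preliminaries

We write $\|\cdot\|$ for vector and operator norms, and $\|\cdot\|_2$ for the Frobenius norm. Implicit constants are absolute. Derivatives with respect to complex variables are Wirtinger derivatives.

### 2.1 Encodings and singular value transformation

A unitary $\mathcal V$ *encodes* $V$ if $V=\widetilde\Pi\mathcal V\Pi$ for known orthogonal projectors $\Pi,\widetilde\Pi$. We regard $V$ as a map on $\operatorname{img}\Pi$.

**Theorem 4 (Gilyén et al., 2018, Corollary 18).** *Let $\mathcal V$ encode $V$, and let $f$ be a real even polynomial of degree $k$ with $|f|\le1$ on $[-1,1]$. There is a unitary using one extra qubit whose compression to $|+\rangle\otimes\operatorname{img}\Pi$ is $f(\sqrt{V^\dagger V})$. It is a product of $k$ factors $I\otimes\mathcal V^{\pm1}$ and unitaries depending only on $f,\Pi,\widetilde\Pi$.*

For $0<\delta\le1$, let $k$ be the least odd integer with $k\ge2/\delta$, and put
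$$f_\delta(x)=\frac{\sin(k\arcsin x)}{kx}.$$
This even polynomial is bounded by $1$ on $[-1,1]$, equals $1$ at $0$, and has modulus at most $1/2$ on $[\delta,1]$. Apply Theorem 4 to a state $v$, and accept if the result leaves $|+\rangle\otimes\operatorname{img}\Pi$. This test uses the encoding $O(1/\delta)$ times and accepts with probability
$$1-\big\|f_\delta(\sqrt{V^\dagger V})\,v\big\|^2. \tag{1}$$

Three encodings are available with at most two queries each.

1. $V=\rho$, by Low and Chuang (2019).
2. $V=M^\dagger/\sqrt d$, following Gilyén and Li. Append $d^{-1/2}\sum_a|a,a\rangle$ to $v$ and project the first two registers onto $\psi$. Here $V^\dagger V=\rho/d$.
3. $V=M^T/\sqrt n$. Append $\psi$ to $v$ and project the two $n$-dimensional registers onto $n^{-1/2}\sum_b|b,b\rangle$. Here $V^\dagger V=\rho^T/n$.

The third encoding is the adjoint of the second with the two registers exchanged. Both halves of $\psi$ have the same entropy, so the same exchange shows that the entropy bound of Gilyén and Li holds for every $d$. Our lower bounds concern applying a function of $\rho$ to another state.

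### 2.2 Gaussian matrices

A *Gaussian matrix* has independent complex Gaussian entries $z$ with mean $0$ and $\mathbb E|z|^2=1$. If it has $k$ rows and at most $k/4$ columns, then its singular values lie in $[\sqrt k/4,\,2\sqrt k]$ except with probability $e^{-\Omega(k)}$ (see Haagerup and Thorbjørnsen, 2003).

We use two standard identities for smooth functions with polynomially bounded derivatives:
$$\mathbb E[z\varphi]=\mathbb E\frac{\partial\varphi}{\partial\bar z},\qquad 
\frac{\partial}{\partial\Sigma_{bb'}}\mathbb E\varphi(v)=\mathbb E\frac{\partial^2\varphi}{\partial v_b\,\partial\bar v_{b'}}. \tag{2}$$
In the second, $v$ is a circularly symmetric complex Gaussian vector with covariance $\mathbb E\,vv^\dagger=\Sigma$.

## 3 Support testing

### 3.1 The hard oracles

For a sufficiently large integer $m$, set
$$r=m^2,\qquad N=8r,\qquad D=m^3,\qquad t=m^{-1/2},\qquad \kappa=\frac1{r\sqrt D}.$$
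Let $G,F\in\mathbb C^{N\times r}$ and $X,Y\in\mathbb C^{D\times r}$ be independent Gaussian matrices. Define
$$H=\kappa\,(GX^T+tFY^T),\qquad J=\sum_{b=1}^N\sum_{a=1}^D H_{ba}|b,a\rangle\langle0,0|,\qquad K=J-J^\dagger. \tag{3}$$
Our oracles will be exponentials of $K$. Apply the singular value bounds to $[G\ F]$ and $[X\ Y]$. With probability $1-e^{-\Omega(r)}$ they give
$$\operatorname{img}H=\operatorname{img}[G\ F],\qquad \operatorname{rank}H=2r,\qquad \|H\|_2\le16,\qquad s_{\min}(H)\ge\frac1{6\sqrt D}, \tag{4}$$
where $s_{\min}$ is the least nonzero singular value.

**Definition 5 (Processes and blocks).** A *process* is a finite product $\mathcal U$ of fixed unitaries and evolutions $\exp(s(K\otimes C+K_0))$ on a finite-dimensional workspace. In each evolution, $s\ge0$, $C$ is a fixed Hermitian contraction, and $K_0$ is a fixed anti-Hermitian operator. Here *fixed* means not depending on $F,G,X,Y$. The *duration* of the process is the sum of the times $s$.

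A *block* of $\mathcal U$ is an $N\times N$ matrix $W_{b'b}=\langle\phi'_{b'}|\mathcal U|\phi_b\rangle$, where $(\phi_b)$ and $(\phi'_b)$ are fixed orthonormal families.

For an $N\times N$ matrix $W$ depending on $F$, put
$$\Gamma(W)=\frac1{Nr}\sum_{b,b',i}\overline F_{b'i}\,\frac{\partial W_{b'b}}{\partial\overline F_{bi}}.$$
The first identity in (2) gives
$$\mathbb E\operatorname{Tr}\Big[W\Big(\frac{FF^\dagger}{Nr}-\frac IN\Big)\Big]=\mathbb E\,\Gamma(W). \tag{5}$$
So $\Gamma$ measures how well $W$ distinguishes the columns of $F$ from random vectors. The following is our main estimate. It is proved in Appendix C.

**Lemma 6.** *There is a constant $c_0>0$ such that the following holds for all large $m$. If $W$ is a block of a process of duration $\tau\le c_0D$, then at every $F$ with $\|F\|\le2\sqrt N$,*
$$\mathbb E_{G,X,Y}\,|\Gamma(W)|=O(\tau/D+t).$$

For every $F$, Duhamel's formula gives $\|\partial\mathcal U/\partial\overline F_{bi}\|\le\tau\kappa t\|Y\|$. Hence the matrices with $\|F\|>2\sqrt N$ contribute only $e^{-\Omega(r)}$ to $\mathbb E|\Gamma(W)|$, and the bound of Lemma 6 also holds after averaging over $F$.

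### 3.2 The query complexity

**Theorem 7.** *Let $n,d\ge2$, $0<\lambda\le1/4$ and $\Delta=\min\{d,1/\lambda\}$. Then*
$$\mathsf Q(n,d,\lambda)=\Omega\Big(\sqrt{\min\{\Delta,n^{3/2}\}/\lambda}\Big)\qquad\text{and}\qquad \mathsf Q(n,d,\lambda)=O\Big(\sqrt{\Delta/\lambda}\Big).$$
*With the same oracle, support testing for $\rho^T$ takes $O(\sqrt{n/\lambda})$ queries for every $d$.*

*Proof.* For the upper bounds, use the test (1) with the three encodings, taking $\delta=\lambda$, $\sqrt{\lambda/d}$ and $\sqrt{\lambda/n}$ respectively. It never accepts a vector in the kernel, and it accepts a vector in the support with probability at least $3/4$.

For the lower bound, take $m=\lfloor c\min\{\Delta,n^{3/2}\}^{1/3}\rfloor$ with a small constant $c$. If $m$ is below an absolute constant, the claim is $\Omega(1/\sqrt\lambda)$. To prove it, take $v=|1\rangle$, and compare the identity oracle with the rotation by $\arcsin\sqrt\lambda$ in the plane of $|0,0\rangle$ and $|1,1\rangle$. These oracles are $O(\sqrt\lambda)$ apart and require different answers.

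Now let $m$ be large. The choice of $c$ ensures that
$$N+1\le n,\qquad D+1\le d,\qquad \zeta:=12\sqrt{\lambda D}\le1/16 .$$
Use the oracle $U=e^{\zeta K}$. With $\theta=\zeta\|H\|_2$, it prepares a purification of
$$\rho=\cos^2\theta\,|0\rangle\langle0|\ \oplus\ \Big(\frac{\zeta\sin\theta}{\theta}\Big)^2HH^\dagger .$$
On the event (4) we have $\theta\le1$. Thus $\cos^2\theta\ge1/4\ge\lambda$, and the other nonzero eigenvalues are at least $\zeta^2/(144D)=\lambda$. The promise is satisfied.

Write a $T$-query tester as a unitary $\mathcal A$ followed by a projector $\Pi_{\rm acc}$. Then $\mathcal A^\dagger(2\Pi_{\rm acc}-I)\mathcal A$ is a process of duration $2T\zeta$, where the operators $C$ account for controls and inverses. Let $W$ be its block on the inputs $|1\rangle,\dots,|N\rangle$ with initialized ancillas. Then $\|W\|\le1$, and for a unit vector $v\in\mathbb C^N$,
$$\langle v|W|v\rangle=2\Pr[\text{accept }v]-1 .$$

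On the event (4), each column of $F$ lies in $\operatorname{supp}\rho$, so $\operatorname{Tr}(WFF^\dagger)\ge\|F\|_2^2/3$. Also, the kernel takes up three quarters of the dimensions of $\mathbb C^N$, so
$$\frac{\operatorname{Tr}W}{N}\le\frac14-\frac34\cdot\frac13=0 .$$
The left side of (5) is therefore at least $1/3-o(1)$. Lemma 6 forces $2T\zeta=\Omega(D)$, which means $T=\Omega(\sqrt{D/\lambda})$. ∎

**Corollary 8.** *Let $n,d\ge2$. Suppose that a $q$-query circuit, given any $d$-dimensional purified oracle for any $\rho$ on $\mathbb C^n$, encodes a matrix $V$ with $V^\dagger V=\rho/\nu$. Then $q\sqrt\nu=\Omega\big(\sqrt{\min\{d,n^{3/2}\}}\big)$.*

*Proof.* The test (1) solves support testing with $O(q\sqrt{\nu/\lambda})$ queries. Apply Theorem 7 with $\lambda=1/(4d)$. ∎

### 3.3 Arbitrarily large purifying registers

The dependence on $d$ must eventually stop. The next algorithm works with $\rho^T$, and undoes the transposition by acting on a hole in a system of fermions.

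**Theorem 9.** *For all $n,d\ge2$ and $0<\lambda\le1/4$,*
$$\mathsf Q(n,d,\lambda)=O\big((n+\log(1/\lambda))\log n/\sqrt\lambda\big).$$

*Proof.* Enlarge $\mathbb C^n$ by a known vector $e\in\ker\rho$, and let $R=I-2\Pi_\rho$ on $\mathbb C^{n+1}$. On $\mathbb C^{n+1}\oplus\mathbb C^d$ consider
$$h=\begin{pmatrix}0&\overline M\\ M^T&0\end{pmatrix}.$$
The lower left block of $e^{ih}$ has kernel $\ker\rho^T$, and its nonzero singular values are at least $\delta=\sqrt\lambda/2$.

Apply Theorem 4 to this block with the polynomial $2f_\delta^{2j}-1$, for a sufficiently large $j=O(\log n)$. We obtain a product $\mathcal V$ of known unitaries and $k=O(\log n/\sqrt\lambda)$ factors $I\otimes e^{\pm ih}$. Its compression to $|+\rangle\otimes\mathbb C^{n+1}$ is within $2\cdot4^{-j}$ of the unitary $R^T$. Hence its restriction to that subspace is within $1/(100n)$ of $R^T$.

Under the cofactor identification $\bigwedge^n\mathbb C^{n+1}\cong\mathbb C^{n+1}$, a unitary $B$ acts as $\det(B)(B^{-1})^T$. So $\bigwedge^n\mathcal V$ implements $\pm R$ to within $1/100$. Put a control qubit in the state $|+\rangle$, and use controlled swaps to apply this map to $v$ in one branch and to $e$ in the other. Since $Re=e$, the unknown sign is global. Measuring the control then reveals the eigenvalue of $R$ on $v$.

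It remains to implement $\bigwedge^n(I\otimes e^{ih})=e^{i\hat h}$. In terms of fermionic annihilation operators $\alpha_{s,a}$ for $\mathbb C^2\otimes\mathbb C^d$ and $\beta_{s,b}$ for $\mathbb C^2\otimes\mathbb C^{n+1}$,
$$\hat h=\sum_{s\in\{0,1\}}\sum_{a,b}M_{ba}\,\alpha_{s,a}^\dagger\beta_{s,b}+\text{h.c.}$$
On $n$ particles, the known operator $\sum_{a,b}\langle b,a|\otimes\alpha^\dagger_{s,a}\beta_{s,b}$ has squared norm
$$\Big\|\sum_a\alpha_{s,a}^\dagger\alpha_{s,a}\sum_b\beta_{s,b}\beta_{s,b}^\dagger\Big\|\le n(n+1).$$
Dividing it by $n+1$ and applying it to $\psi$ encodes one of the four terms of $\hat h/(n+1)$ with one query. A linear combination encodes $\hat h/(4n+4)$. Hamiltonian simulation (Low and Chuang, 2019) now implements $e^{\pm i\hat h}$ to error $1/(100k)$ with $O(n+\log k)$ queries. The total is $O(k(n+\log k))$. ∎

## 4 A separation without an auxiliary input state

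We now place the vector $v$ inside the oracle, with a small amplitude. Note that $d=2n$ suffices to purify every state in Definition 3.

**Theorem 10.** *Support inclusion can be solved with $O(n^{5/4})$ queries if $d=O(n)$. It requires $\Omega(n^{4/3})$ queries if $d\ge n^{3/2}$.*

*Proof.* For the upper bound, amplitude amplification of the second summand (Brassard et al., 2002) produces the pure state $\sigma/\operatorname{Tr}\sigma$ with $O(n^{5/4})$ expected queries. Move this state to the first summand and run the test (1) with the second encoding and $\delta=\sqrt{n^{-3/2}/d}$. It accepts with probability at least $3/4$ in the first case and at most $1/2$ in the second. A constant number of repetitions suffices, and the running time can be truncated.

For the lower bound, use (3) with $m=\lfloor c\sqrt n\rfloor$ for a small constant $c$. Let $|\hat b\rangle$ be the copy of $|b\rangle$ in the second summand, and let $|*\rangle$ be a further basis vector of the purifying register. For $v\in\mathbb C^N$ define
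$$J_v=\sum_bv_b|\hat b,*\rangle\langle0,0|,\qquad U=\exp\big(K/32+\eta(J_v-J_v^\dagger)\big),\qquad\eta=4n^{-5/4}.$$
Suppose that (4) holds and $1/2\le\|v\|\le2$. As in Theorem 7, $U$ rotates $|0,0\rangle$ by an angle $\theta\le1$. It purifies a state $\rho\oplus\sigma$ with
$$\operatorname{supp}\rho=\mathbb C|0\rangle\oplus\operatorname{img}H,\qquad \sigma=\Big(\frac{\eta\sin\theta}{\theta}\Big)^2vv^\dagger .$$
The promised bounds on eigenvalues and trace hold if $c$ is small enough.

For $\gamma\in[0,1]$, draw $v$, conditionally on $F$ and independently of $G,X,Y$, from the Gaussian distribution with covariance
$$\Sigma_\gamma=\gamma\frac{FF^\dagger}{Nr}+(1-\gamma)\frac IN .$$
At both endpoints $\|v\|\to1$ in probability. At $\gamma=1$ we have $v\in\operatorname{img}F$. At $\gamma=0$ the fraction of $\|v\|^2$ in $\operatorname{img}H$ tends to $1/4$. So the endpoints give accepting and rejecting instances, respectively, with probability $1-o(1)$.

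Consider a tester with $T\le\epsilon n^{4/3}$ queries, and put $p=2\Pr[\text{accept}]-1$. As before, $p$ is a matrix element of a process, here of duration $2T\le c_0D$. Correctness requires
$$\mathbb E_{\gamma=1}\,p-\mathbb E_{\gamma=0}\,p\ge2/3-o(1). \tag{6}$$

Let $W_{b'b}=\partial^2p/\partial v_b\partial\bar v_{b'}$. Use the second identity in (2), and then apply (5) to the average of $W$ over $v$. This average depends on $F$ through both $K$ and $\Sigma_\gamma$, so there are two terms:
$$\frac{d}{d\gamma}\mathbb E\,p=\mathbb E\,\Gamma(W)+\frac{\gamma}{(Nr)^2}\,\mathbb E\sum_{b,i}\sum_{b',b''}F_{b''i}\overline F_{b'i}\,\frac{\partial^4p}{\partial v_{b''}\,\partial\bar v_b\,\partial v_b\,\partial\bar v_{b'}}. \tag{7}$$
In $\Gamma(W)$ the vector $v$ is held fixed.

By Duhamel's formula, a fourth derivative of $p$ in $v$ along unit directions has modulus at most $(2T\eta)^4$. For given $b,i$, the inner sum in (7) is therefore at most $(2T\eta)^4$ times the squared norm of column $i$ of $F$. So the second term has modulus at most $(2T\eta)^4/r$.

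For the first term, Duhamel's formula gives
$$W=-\eta^2\int_{[0,2T]^2}W^{s,s'}\,ds\,ds'.$$
Here $W^{s,s'}_{b'b}$ is the amplitude obtained by inserting $|\hat b,*\rangle\langle0,0|$ at time $s$ and $|0,0\rangle\langle\hat b',*|$ at time $s'$, each with the sign and control of the current query.

Each $W^{s,s'}$ is a block of a process of duration $2T$. To see this, hold $b$ in an extra input register and write $b'$ to an extra output register. The two insertions become the contractions
$$\sum_b\langle b|\otimes|\hat b,*\rangle\langle0,0|\qquad\text{and}\qquad\sum_{b'}|b'\rangle\otimes|0,0\rangle\langle\hat b',*|,$$
and these extend to fixed unitaries on fresh ancillas. Lemma 6 and the remark after it apply for each fixed $v$. They bound the first term of (7) by $O((T\eta)^2(T/D+t))$.

Now $(T\eta)^2=O(\epsilon^2n^{1/6})$, $T/D=O(\epsilon n^{-1/6})$ and $t=O(n^{-1/4})$. Thus (7) is $O(\epsilon^3)+o(1)$, uniformly in $\gamma$. This contradicts (6) for a small constant $\epsilon$. ∎

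## 5 Future work and open questions

- Theorems 7 and 9 leave a gap when $\min\{d,1/\lambda\}>n^{3/2}$. At which dimension between $n^{3/2}$ and $n^2$ does a larger purifying register stop making support testing harder?
- We do not know whether the exponent $4/3$ in Theorem 10 is tight. How large can the separation be for a property of the state alone? Is there one for a property of its spectrum?

## A Gaussian matrices as creation and annihilation operators

Throughout the appendices, $F$ is a deterministic matrix with $\|F\|\le2\sqrt N$. The state of a process is a function of $G,X,Y$. We regard it as a vector in the tensor product of the workspace with the Gaussian $L^2$ space.

Define $x_{aj}=\partial/\partial X_{aj}$ and $\tilde x_{aj}=\partial/\partial\overline X_{aj}$. Integration by parts shows that the multiplication operators are
$$X_{aj}=x_{aj}^\dagger+\tilde x_{aj},\qquad\overline X_{aj}=x_{aj}+\tilde x_{aj}^\dagger. \tag{8}$$
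Define $g,\tilde g$ and $y,\tilde y$ from $G$ and $Y$ in the same way. These are six independent families of bosonic annihilation operators. Each operator has commutator $1$ with its own adjoint, and commutes with all the other operators and their adjoints. The constant function is the vacuum.

For a $k\times r$ family $u$, write $\mathbf u=\sum_{p,j}|p\rangle\langle j|\otimes u_{pj}$. For any matrix $\mathbf B$ of operators, put
$$\mathbf B^T=\sum_{p,j}|j\rangle\langle p|\otimes B_{pj},\qquad\operatorname{col}\mathbf B=\sum_{p,j}|p,j\rangle\otimes B_{pj}.$$
Transposition can change the norm of such a matrix. The commutation relations give
$$\mathbf u\mathbf u^\dagger=r+\mathbf L,\qquad \mathbf u^T(\mathbf u^T)^\dagger=k+\mathbf L', \tag{9}$$
where $L_{pp'}=\sum_ju^\dagger_{p'j}u_{pj}$ and $L'_{jj'}=\sum_pu^\dagger_{pj'}u_{pj}$. Also, $(\operatorname{col}\mathbf u)^\dagger\operatorname{col}\mathbf u$ is the number of particles.

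For $k\ge r$, the Fock space of $u$ decomposes under $\mathrm U(k)\times\mathrm U(r)$ as $\bigoplus_\mu V_\mu^k\otimes V_\mu^r$. The sum is over Young diagrams with at most $r$ rows, and $|\mu|$ is the number of particles (see Goodman and Wallach, 2009). The *content* $c(\square)$ of a box is its column index minus its row index. Let $\ell(\mu)$ be the larger of the numbers of rows and columns of $\mu$.

**Lemma 11.** *On the summand with diagram $\mu$ the following hold.*

1. *The spectra of $\mathbf L$ and $\mathbf L'$ lie in $[-\ell(\mu),\ell(\mu)]$, and $\mathbf L'\ge-r$.*
2. *For every function $f$, we have $(\mathbf u^\dagger f(\mathbf L))^T=(\mathbf u^T)^\dagger f(\mathbf L')$. The $(p,j)$ entry is $u_{pj}^\dagger$ with its component from $\mu$ to $\mu+\square$ multiplied by $f(c(\square))$.*
3. *If $\ell(\mu)<r$, then $\sum_j(\mathbf L'^{\,4})_{jj}\le2r\big(3\sum_{\square\in\mu}c(\square)^2+|\mu|^2\big)$.*

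*Proof.* The operator $\mathbf L$ is the sum, over all particles, of the swap of the auxiliary register $\mathbb C^k$ with the particle's first index. It is thus a Jucys–Murphy element, and it acts as $c(\square)$ on the summand $V^k_{\mu+\square}$ of $\mathbb C^k\otimes V^k_\mu$. The same holds for $\mathbf L'$ with $r$ in place of $k$. This gives (1).

The map $(\operatorname{col}\mathbf u)^\dagger$ is equivariant under both unitary groups. So it sends the $c(\square)$-eigenspace of either $\mathbf L$ or $\mathbf L'$ into the summand $\mu+\square$. This gives (2).

By Schur's lemma and the hook-content formula, $\sum_jf(\mathbf L')_{jj}$ is the scalar
$$\sum_\square f(c(\square))\frac{\dim V^r_{\mu+\square}}{\dim V^r_\mu}=\sum_\square f(c(\square))\,(r+c(\square))\,\pi_\mu(\square).$$
The sums run over addable boxes, and $\pi_\mu(\square)$ is the hook product of $\mu$ divided by that of $\mu+\square$. This is Kerov's transition probability, which satisfies (Kerov, 1993; Biane, 1998)
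$$\sum_\square\frac{\pi_\mu(\square)}{z-c(\square)}=\frac1z\prod_{\square\in\mu}\frac{(z-c(\square))^2}{(z-c(\square))^2-1}.$$
Comparing coefficients of $z^{-5}$ shows that its fourth moment is $3\sum_{\square\in\mu}c(\square)^2+|\mu|(|\mu|+1)/2$. Since $r+c(\square)\le2r$, (3) follows. ∎

Write $\mu(u)$ for the diagram of the family $u$, and define the potential
$$\Phi=\sum_{u\in\{g,x,y\}}\ \sum_{\square\in\mu(u)}\Big(1+\frac{c(\square)^2}D\Big)+m\sum_{u\in\{\tilde g,\tilde x,\tilde y\}}|\mu(u)|.$$
Let $\Pi$ project onto $\Phi\le D/100$, and let $\Pi'$ project onto $\Phi\le D/200$.

A diagram satisfies $\sum c(\square)^2\ge(\ell(\mu)-1)^3/3$, and $D^2=r^3$. So on the range of $\Pi$, every diagram has $\ell(\mu)\le r/3$ and at most $D/100$ boxes. The three diagrams with tildes have at most $r/100$ boxes.

Call a vector *tame* if its diagrams differ by a bounded number of boxes from diagrams in the range of $\Pi$. Every operator below adds or removes a bounded number of boxes. Thus, starting in the range of $\Pi$, all intermediate vectors in our calculations are tame. **From now on, norms and identities of operators on Fock space refer to tame vectors.**

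Tame diagrams have $\ell(\mu)\le r/2$. For a family with $k\in\{N,D\}$ rows, (9) gives
$$\|\mathbf u\|=O(\sqrt r),\qquad\|\mathbf u^T\|=O(\sqrt k),\qquad\|\operatorname{col}\mathbf u\|=O(\sqrt D). \tag{10}$$
The same bounds hold for the adjoints. For families with tildes, the last bound improves to $O(\sqrt r)$.

By (8), the matrices $\mathbf G,\mathbf X,\mathbf Y$ of multiplication operators have norm $O(\sqrt k)$. The operator $K$ has norm $m^{O(1)}$ and changes $\Phi$ by at most $2m$.

## B Short processes keep the diagrams small

**Lemma 12.** *There is a constant $c_0>0$ with the following property. Let $\Psi(s)$ be the state at time $s\le c_0D$ of a process started in a fixed unit vector. Then $\|(I-\Pi')\Psi(s)\|\le e^{-\Omega(r)}$.*

*Proof.* Let $w=e^{\Phi/m}$, and write $B^\pm=w^{\pm1}Bw^{\mp1}$. We first show that
$$\|J^\pm-J\|=O(1/m). \tag{11}$$
By (8) and Lemma 11(2),
$$\mathbf X^\pm=(\mathbf x^T)^\dagger h_\pm(\mathbf L')+e^{\mp1}\tilde{\mathbf x},\qquad h_\pm(c)=\exp\Big(\pm\frac{1+c^2/D}m\Big).$$
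For $|c|\le r/2$ the exponent has modulus at most $1$. Hence $\|\mathbf X^\pm\|=O(\sqrt D)$ and $|h_\pm(c)-1|\le2(1+c^2/D)/m$.

A tame diagram has $\sum c(\square)^2+|\mu|^2=O(D^2)$. So Lemma 11(3) gives $\sum_j\big((h_\pm(\mathbf L')-1)^2\big)_{jj}=O(r/m^2)$. For a tame unit vector $\phi$ it follows that
$$\sum_j\big\|(\mathbf x^T)^\dagger(h_\pm(\mathbf L')-1)\,|j\rangle\phi\big\|^2=O(Dr/m^2).$$
The term with $\tilde{\mathbf x}$ contributes $O(\sqrt r)$ to the column norm. Therefore
$$\|\operatorname{col}(\mathbf X^\pm-\mathbf X)\|=O(\sqrt{Dr}/m).$$
The same argument applies to $\mathbf Y$. It applies to $\mathbf G$ with $N$ in place of $D$, because $\sqrt N\ge m$.

Now
$$H^\pm_{ba}-H_{ba}=\kappa\sum_j\Big[G^\pm_{bj}(X^\pm_{aj}-X_{aj})+X_{aj}(G^\pm_{bj}-G_{bj})+tF_{bj}(Y^\pm_{aj}-Y_{aj})\Big].$$
As a column indexed by $(b,a)$, each of the three terms is one of the matrices $\mathbf G^\pm,\mathbf X,tF$ applied to one of the columns just bounded. The total norm is $O(\kappa\sqrt{NDr}/m)=O(1/m)$, which proves (11).

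Let $\Psi_0(s)$ be the state obtained by replacing $K$ with $K_\Pi=\Pi K\Pi$ in the process. It stays in the finite-dimensional range of $\Pi$. Since $wJ^\dagger w^{-1}=(J^-)^\dagger$, (11) gives $\|wK_\Pi w^{-1}-K_\Pi\|=O(1/m)$.

The operator $K_\Pi$ is anti-Hermitian, and fixed operators commute with $w$. Hence $\|w\Psi_0(s)\|\le e^{O(s/m)}$. For a small enough $c_0$ and $s\le c_0D$,
$$\|(I-\Pi')\Psi_0(s)\|\le e^{O(s/m)-D/(200m)}=e^{-\Omega(r)}.$$

Finally, $K$ maps the range of $\Pi'$ into that of $\Pi$. Thus
$$(K-K_\Pi)\Psi_0=(I-\Pi)K(I-\Pi')\Psi_0$$
has norm $e^{-\Omega(r)}$. Duhamel's formula gives $\|\Psi(s)-\Psi_0(s)\|\le e^{-\Omega(r)}$. ∎

## C Proof of Lemma 6

### C.1 The quantity to be bounded

Let $\mathcal U(s)$ be the process up to time $s$. Add a reference register and define
$$\Psi(s)=\frac1{\sqrt N}\sum_{\beta=1}^N|\beta\rangle\otimes\mathcal U(s)\phi_\beta,\qquad 
\xi(s)=\frac1{\sqrt N}\sum_{\beta,i}|i\rangle\langle\beta|\,\frac{\partial\Psi(s)}{\partial\overline F_{\beta i}}.$$
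Since the vectors $\phi'_{b'}$ are orthonormal,
$$\mathbb E_{G,X,Y}\sum_{b',i}\Big|\sum_b\frac{\partial W_{b'b}}{\partial\overline F_{bi}}\Big|^2\le N^2\|\xi(\tau)\|^2.$$
We have $\|F\|_2\le2\sqrt{Nr}$, so Cauchy–Schwarz gives $\mathbb E_{G,X,Y}|\Gamma(W)|=O(\|\xi(\tau)\|)$. It remains to prove that $\|\xi(\tau)\|=O(\tau/D+t)$.

Initially $\xi=0$, and fixed unitaries act on $\xi$ as they do on $\Psi$. During an evolution,
$$\frac{d\xi}{ds}=(K\otimes C+K_0)\,\xi+(S\otimes C)\,\Psi, \tag{12}$$
where
$$S=-\frac{\kappa t}{\sqrt N}\sum_{\beta,i,a}|i\rangle\langle\beta|\otimes|0,0\rangle\langle\beta,a|\otimes(y_{ai}+\tilde y_{ai}^\dagger). \tag{13}$$
For the term with $y$, (10) gives the bound $O(m^{-5/2})$, whereas we need $O(1/D)=O(m^{-3})$. We will cancel this term.

### C.2 The correction

By Lemma 11(1), $\mathbf x\mathbf x^\dagger\ge r/2$ on tame vectors. Define
$$\mathbf R=(\mathbf x\mathbf x^\dagger)^{-1},\qquad\mathbf B=\mathbf x^\dagger\mathbf R,\qquad\mathbf P=I-\mathbf B\mathbf x,\qquad\mathbf E=\mathbf B\mathbf y.$$
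Then $\mathbf x\mathbf B=I$ and $\mathbf x\mathbf E=\mathbf y$, and $\mathbf P$ is an orthogonal projector.

Taking the commutator with a given operator is a derivation. The derivation $[\,\cdot\,,x_{al}]$ sends $\mathbf x$ to $0$ and $\mathbf x^\dagger$ to $-|l\rangle\langle a|$. So it sends $\mathbf B$ to $-\mathbf P|l\rangle\langle a|\mathbf R$. The derivation $[\,\cdot\,,x^\dagger_{al}]$ sends $\mathbf x$ to $|a\rangle\langle l|$ and $\mathbf x^\dagger$ to $0$. So it sends $\mathbf B$ to $-\mathbf B|a\rangle\langle l|\mathbf B$. Consequently
$$[E_{ji},x_{al}]=-P_{jl}(\mathbf R\mathbf y)_{ai},\qquad[E_{ji},x^\dagger_{al}]=-B_{ja}E_{li},\qquad[E_{ji},y^\dagger_{al}]=\delta_{il}B_{ja}. \tag{14}$$

We claim that
$$\|\mathbf B\|=O(1/\sqrt r),\qquad\|\mathbf B^T\|=O(\sqrt D/r),\qquad\|\mathbf E^T\|=O(1),\qquad\|(\mathbf R\mathbf y)^T\|=O(\sqrt D/r). \tag{15}$$

The first bound follows from $\mathbf B^\dagger\mathbf B=\mathbf R$. For the second, Lemma 11(2) gives $\mathbf B^T=(\mathbf x^T)^\dagger(r+\mathbf L'_x)^{-1}$, and we apply (10).

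For the third, the entries of $\mathbf B$ and $\mathbf y$ commute, so
$$\mathbf E^T=\mathbf y^T(\mathbf x^T)^\dagger\,(r+\mathbf L'_x)^{-1}.$$
Regard $(x,y)$ as one $D\times2r$ family. Its operator $\mathbf L'$ has diagonal blocks $\mathbf L'_x,\mathbf L'_y$ and off-diagonal block $\mathbf y^T(\mathbf x^T)^\dagger$. By Lemma 11(1), $\mathbf L'+2r$ is positive semidefinite. Its diagonal blocks are $O(r)$ on tame vectors, so Cauchy–Schwarz bounds the off-diagonal block by $O(r)$ as well. This proves the third bound.

For the fourth, set $l=j$ in the first identity of (14) and sum over $j$. Using $\mathbf x\mathbf E=\mathbf y$, we get
$$\Big(\sum_jP_{jj}\Big)(\mathbf R\mathbf y)^T=\mathbf y^T-\mathbf E^T\mathbf x^T.$$
The right side has norm $O(\sqrt D)$. On the left,
$$\sum_jP_{jj}=r-(\operatorname{col}\mathbf x)^\dagger(\mathbf R\otimes I)\operatorname{col}\mathbf x\ \ge\ r-O(D/r)\ \ge\ r/2 .$$
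This completes the proof of (15).

Now put
$$z_{\beta i}=\sum_jg^\dagger_{\beta j}E_{ji},\qquad Z=\frac t{\sqrt N}\sum_{\beta,i}|i\rangle\langle\beta|\otimes z_{\beta i}=\frac t{\sqrt N}\,\mathbf E^T\mathbf g^\dagger .$$
By (10) and (15), $\|Z\|=O(t)$. This operator acts only on the reference register and the Fock space, so it commutes with all fixed operators of the process.

### C.3 The cancellation

We show that
$$\|S+[Z,K]\|=O(1/D). \tag{16}$$
Write $S+[Z,K]=(S-[Z,J^\dagger])+[Z,J]$. We treat the two parts separately.

**The first part.** By (8), (14) and $\mathbf x\mathbf E=\mathbf y$,
$$\begin{aligned}
\kappa^{-1}[z_{\beta i},\overline H_{ba}]&=\sum_{j,l}g^\dagger_{\beta j}\overline G_{bl}\,[E_{ji},x_{al}]-\delta_{\beta b}\sum_j\overline X_{aj}E_{ji}\\
&=-\sum_{j,l}g^\dagger_{\beta j}P_{jl}\overline G_{bl}(\mathbf R\mathbf y)_{ai}-\delta_{\beta b}\Big(y_{ai}+\sum_jE_{ji}\tilde x^\dagger_{aj}\Big).
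\end{aligned}$$
In $S-[Z,J^\dagger]$, the term $y_{ai}$ cancels against the one in (13). What remains is $\kappa t/\sqrt N$ times the operator with input indices $(\beta,b,a)$, output index $i$, and entries
$$\delta_{\beta b}\,\big(\mathbf E^T\tilde{\mathbf x}^\dagger-\tilde{\mathbf y}^\dagger\big)_{ia}+\sum_{j,l}g^\dagger_{\beta j}P_{jl}\overline G_{bl}(\mathbf R\mathbf y)_{ai}. \tag{17}$$

The first summand of (17) has norm $O(\sqrt{Nr})$. This follows from (10), (15) and $\|\sum_\beta\langle\beta,\beta|\|=\sqrt N$.

The second summand is the composition of the following maps, in this order:

- $(\mathbf R\mathbf y)^T$, from $a$ to $i$, of norm $O(\sqrt D/r)$;
- $\mathbf G^\dagger$, from $b$ to $l$, of norm $O(\sqrt r)$;
- $\mathbf P$, from $l$ to $j$, of norm at most $1$;
- $(\operatorname{col}\mathbf g)^\dagger$, which contracts $(\beta,j)$, of norm $O(\sqrt D)$.

Its norm is therefore $O(D/\sqrt r)$.

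**The second part.** The operators $g^\dagger$ commute with the entries of $G$. So the last two identities of (14) give
$$\kappa^{-1}[z_{\beta i},H_{ba}]=\Big(\sum_jg^\dagger_{\beta j}B_{ja}\Big)(tF-\mathbf G\mathbf E)_{bi}.$$
Thus $[Z,J]$ is $\kappa t/\sqrt N$ times the composition of $\operatorname{col}(tF-\mathbf G\mathbf E)$, which creates the indices $(b,i)$, and $\mathbf B^T\mathbf g^\dagger$, which maps $\beta$ to $a$. The first factor has norm at most
$$t\|F\|_2+\|\mathbf G\|\,\|\mathbf B\|\,\|\operatorname{col}\mathbf y\|=O(tr+\sqrt D)=O(\sqrt D).$$
The second has norm $O(\sqrt{D/r})$. The composition again has norm $O(D/\sqrt r)$.

Both $\sqrt{Nr}$ and $D/\sqrt r$ are $O(m^2)$, while $\kappa t/\sqrt N=O(m^{-5})$. This proves (16).

### C.4 Conclusion

Let $\hat\xi=\xi+Z\Pi\Psi$. By (12),
$$\frac{d\hat\xi}{ds}=(K\otimes C+K_0)\,\hat\xi+\big((S+[Z\Pi,K])\otimes C\big)\Psi .$$
The homogeneous evolution and the fixed unitaries preserve norms. Hence
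$$\|\xi(\tau)\|\le2\|Z\Pi\|+\int_0^\tau\big\|(S+[Z\Pi,K])\Psi(s)\big\|\,ds. \tag{18}$$

Split $\Psi=\Pi'\Psi+\chi$. By Lemma 12, $\|\chi\|\le e^{-\Omega(r)}$. On the range of $\Pi'$ we have $[Z\Pi,K]=[Z,K]$. So by (16), $\Pi'\Psi$ contributes $O(1/D)$ to the integrand.

The vector $\chi$ need not be tame, so we bound its contribution directly. The operators $Z\Pi K$ and $KZ\Pi$ have norm $m^{O(1)}$ on the whole space, because $\Pi K=-(K\Pi)^\dagger$ and the range of $Z\Pi$ is tame. For $S$, Cauchy–Schwarz gives
$$\|S\chi\|^2\le\|\chi\|\big(\|S^\dagger S\Psi\|+\|S^\dagger S\Pi'\Psi\|\big)\le m^{O(1)}\|\chi\| .$$
The last step uses that $S$ is multiplication by a linear function of $\overline Y$, that $\Psi$ has norm $1$ for every value of $(G,X,Y)$, and that $\Pi'\Psi$ is tame.

So $\chi$ contributes $e^{-\Omega(r)}$ to the integrand, and (18) gives $\|\xi(\tau)\|=O(t+\tau/D)$. This proves Lemma 6. ∎
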